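# Maximum likelihood for the multivariate expectile-based distribution: the optimal Hellinger rate without compactness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The multivariate expectile-based distribution (MED) is an asymmetric extension of the Gaussian law whose mode is a geometric expectile. Its maximum likelihood estimator is known to be consistent in fixed dimension over a compact parameter set. We remove the constraint and give a finite-sample theory. Consider $n\ge d+1$ independent observations from any MED in $\mathbb R^d$. Once the half-Gaussian limits are added to the model, a maximum likelihood estimator exists almost surely, and its squared Hellinger error is at most $C(d^2+t)/n$ with probability at least $1-e^{-t}$. The constant $C$ is universal, so the bound does not deteriorate as the asymmetry tends to zero or to one. The rate is minimax at every level of asymmetry. For $n\ge C(d^2+t)$ we also bound the errors on the covariance, the expectile and the asymmetry parameter. In fixed dimension, the estimator is asymptotically efficient at every MED.

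*Some key words*: Bracketing entropy; Hellinger distance; Maximum likelihood estimation; Minimax rate; Multivariate expectiles.

## 1. INTRODUCTION

Arbel et al. (2023) built a family of log-concave densities, the MED, from the loss that defines the geometric expectiles of Herrmann et al. (2018). Its asymmetry parameter $\rho\in[0,1)$ interpolates between Gaussian and half-Gaussian laws. Their guarantee for fitting this family is their Proposition 10: in fixed dimension, the maximum likelihood estimator (MLE) over a compact set approaches the maximizers of the expected log-likelihood over that set. The constraint bounds the location, the eigenvalues of the scale matrix and the distance from $\rho$ to one. No rate is given. The later work of Power (2026) concerns exact simulation. For $d=1$ the MED is the two-piece normal law (Wallis, 2014), whose large-sample likelihood theory is classical (Mudholkar and Hutson, 2000).

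General rates for the MLE follow from local bracketing entropy (Birgé and Massart, 1993; Wong and Shen, 1995). For the MED, this entropy has to be controlled near a boundary where the support depends on the parameter. Moreover, the usual brackets for a scale matrix lose a factor $\log d$. Bounds based on Vapnik–Chervonenkis (VC) dimension, such as those of Baraud et al. (2017), concern another estimator and contain a logarithm.

Among neighbouring models, Gaussian laws have minimax rate $d/\sqrt n$ in total variation (Devroye et al., 2020). Liu et al. (2026) reach this rate, up to logarithms, for Gaussian laws truncated to an unknown half-space, using empirical moments. An MED with $\rho>0$ belongs to neither family.

### 1·1. *Our contribution*

Our main result, Theorem 1, bounds the likelihood ratio over the whole unconstrained model, with universal constants, when the data come from an MED and $n\ge Cd^2$. It gives the squared Hellinger rate $d^2/n$ for the MLE, with no logarithm and no dependence on the true parameter. Proposition 6 provides the matching lower bound.

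The proof treats two groups of parameters differently. The scale matrix is rounded at random to a lattice, in the manner of Raghavan and Thompson (1987), which costs only $O(d^2)$ in log-likelihood. For the remaining $O(d)$ parameters, we describe the Hellinger distance up to factors $e^{O(d)}$, uniformly in $\rho$. These factors add only $O(d^2)$ to the entropy.

Section 2 studies the geometry of the model and Section 3 contains the statistical results. Proofs are collected in the Appendix.

### 1·2. *Notations*

The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For $A$ in the set $\mathrm{SPD}(d)$ of symmetric positive definite matrices, $\|x\|_A^2=\langle x,Ax\rangle$. We write $x=(x_1,x_{-1})$, $u_1$ for the first basis vector and $\phi_d$ for the standard Gaussian density. The Hellinger distance is given by $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. A bracket of size $\varepsilon$ is a set $\{f:f_-\le f\le f_+\}$ with $f_-\ge0$ and $h(f_-,f_+)\le\varepsilon$. The empirical measure is $P_n$.

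Positive constants $c,C$ may change from line to line. They are universal, except that they may depend on $M$ in statements about the set $\Theta_M$ below. We write $A\preceq B$ for $A\le e^{Cd}B$, and $A=O^*(B)$ for $|A|\preceq B$.

## 2. HELLINGER GEOMETRY OF THE MED

DEFINITION 1 (Arbel et al., 2023). *Let $\rho\in[0,1)$, $\Sigma\in\mathrm{SPD}(d)$ and $\mu,\nu\in\mathbb R^d$ with $\|\nu\|_{\Sigma^{-1}}=1$. The MED has density*
$$\frac{c_d(\rho)}{(2\pi)^{d/2}(\det\Sigma)^{1/2}}\exp\Big\{-\tfrac12\|x-\mu\|_{\Sigma^{-1}}^2-\tfrac\rho2\|x-\mu\|_{\Sigma^{-1}}\langle x-\mu,\Sigma^{-1}\nu\rangle\Big\},$$
*where $c_d(\rho)=\sqrt{1-\rho^2}\,\{(1+\sqrt{1-\rho^2})/2\}^{(d-2)/2}$. The set of these densities is denoted by $\mathcal M_d$.*

By Proposition 3 of that paper, $\mu$ is both the mode and a geometric expectile. We need coordinates that remain stable as $\rho\to1$. Define $\beta\in[0,1)$ and $\kappa$ by
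$$\rho=2\beta/(1+\beta^2),\qquad \kappa=1-\beta^2 .$$
Then $\sqrt{1-\rho}=(1-\beta)/\sqrt{1+\beta^2}$ is a bi-Lipschitz function of $\beta$, and is of the same order as $\kappa$. For a real $\xi$ and a vector $g$, set
$$y=(\xi/\kappa,\,g),\qquad w=y_1+\beta\|y\|,\qquad p=y_1+\|y\|.$$
Define $U_\beta(\xi,g)$ by any of the three equal expressions
$$2U_\beta=w^2+\|g\|^2=(1+\beta^2)\|y\|^2+2\beta y_1\|y\|=\frac{\xi^2}{(1+\beta)^2}+(1-\beta+\beta^2)\|g\|^2+\beta p^2.\tag{1}$$
Since $p$ is non-negative and convex, $p^2$ is convex.

PROPOSITION 1 (STANDARDIZATION). *The function $(2\pi)^{-d/2}e^{-U_\beta}$ is a density on $\mathbb R\times\mathbb R^{d-1}$, and its invertible affine images are the MEDs with asymmetry $\rho$. Under this density:*

*(i) $g$ is standard Gaussian and uncorrelated with $\xi$, and $w^2\sim\chi_1^2$;*

*(ii) $P(\xi>0)\le\kappa/2$ and $|E\xi|\le2\sqrt d$;*

*(iii) the standard deviation $\sigma=\sigma(\beta)$ of $\xi$ lies in $[1/2,2]$, is $Cd^2$-Lipschitz in $\beta$, and $\sigma(0)=1$.*

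Let $\theta=(S,\mu,v)$ with $S\in\mathrm{SPD}(d)$ and $v=\beta a$, $\|a\|=1$. Put
$$z=S(x-\mu),\quad \omega=\frac{S^{-1}a}{\|S^{-1}a\|},\quad \xi=\sigma\langle\omega,z\rangle=\frac{\sigma\langle a,x-\mu\rangle}{\|S^{-1}a\|},\quad g=z-\langle\omega,z\rangle\omega,$$
$$V_\theta(x)=U_\beta(\xi,g),\qquad f_\theta(x)=(2\pi)^{-d/2}\sigma\det(S)\,e^{-V_\theta(x)}.$$
The choice of $a$ is immaterial when $v=0$. By Proposition 1 and the polar decomposition of matrices, the densities $f_\theta$ make up $\mathcal M_d$. The density $f_\theta$ has mode $\mu$ and covariance $S^{-2}$. By (1),
$$V_\theta-\|z\|^2/32\ \text{ is convex and at least }\ \beta p^2/2.\tag{2}$$

An affine change of variables brings any MED to a *standardized* parameter $\theta_0=(I,0,\beta_0u_1)$. Quantities attached to $\theta_0$ carry the index $0$. For $M\ge1$, let
$$\Theta_M=\big\{\theta:\ \max(\|S\|_{\rm op},\|S^{-1}\|_{\rm op},\|S-I\|_F)\le M,\ \|\mu\|\le M\sqrt d\big\}.$$
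This set leaves $v$ free and is only a tool of the proof: with high probability, the likelihood is small outside it (Lemma A4).

PROPOSITION 2 (COVARIANCE AND EXPECTILE). *For $\theta,\theta'\in\Theta_M$,*
$$\|S-S'\|_F+d^{-1/2}\|\mu-\mu'\|\le C\,h(f_\theta,f_{\theta'}).$$

PROPOSITION 3 (ASYMMETRY). *Let $\theta_0$ be standardized, $\theta\in\Theta_M$ and $\delta>0$. If $h(f_\theta,f_0)\le\delta$, then*
$$\|v-v_0\|+|\langle v,\mu\rangle|\preceq\delta\sqrt{\kappa_0}+\delta^2.\tag{3}$$

The linear term is that of a regular model. The quadratic term takes over near $\rho=1$, where the density falls abruptly across the hyperplane $\langle a,x-\mu\rangle=0$. Together, these propositions control the local entropy once $S$ is confined to a lattice.

PROPOSITION 4 (LOCAL ENTROPY). *Let $\theta_0$ be standardized. Let $\mathcal F(\delta)$ be the set of $f_\theta$ such that $\theta\in\Theta_M$, $\sqrt n(S-I)$ has integer entries and $h(f_\theta,f_0)\le\delta$. For $0<\varepsilon\le\delta\le4$, it is covered by at most $e^{H(\varepsilon)}$ brackets of size $\varepsilon$, where*
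$$H(\varepsilon)=Cd^2\log(2+\delta\sqrt n/d)+Cd\log(\delta/\varepsilon).$$

## 3. STATISTICAL INFERENCE

### 3·1. *Unconstrained maximum likelihood*

Let $X_1,\dots,X_n$ be independent with density $f_0\in\mathcal M_d$, and let $\ell_n(f)=\sum_i\log f(X_i)$. To allow for maximizing sequences with $\rho\to1$, let $\overline{\mathcal M}_d$ consist of $\mathcal M_d$ and the half-Gaussian densities. These are the densities of Gaussian laws conditioned on a closed half-space whose boundary contains the centre $\mu$. We assign them $\rho=1$.

PROPOSITION 5 (EXISTENCE). *If $n\ge d+1$, then almost surely $\ell_n$ attains its maximum over $\overline{\mathcal M}_d$, and this maximum equals $\sup_{\mathcal M_d}\ell_n$.*

THEOREM 1 (FINITE-SAMPLE BOUNDS). *There is a universal constant $C$ with the following property. Let $d\ge1$, $t\ge0$, $n\ge C(d^2+t)$ and $f_0\in\mathcal M_d$. With probability at least $1-e^{-t}$,*
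$$\ell_n(f)-\ell_n(f_0)\le-\frac n{32}h^2(f,f_0)+C(d^2+t)\qquad\text{for all }f\in\overline{\mathcal M}_d.\tag{4}$$
*On the same event, every $\hat f\in\overline{\mathcal M}_d$ with $\ell_n(\hat f)\ge\ell_n(f_0)$, and in particular every MLE, satisfies the following bounds, where $\hat\Gamma$ and $\Gamma_0$ are the covariance matrices of $\hat f$ and $f_0$:*

*(i)* $\displaystyle h^2(\hat f,f_0)\le C\,\frac{d^2+t}n$;

*(ii)* $\displaystyle\|\Gamma_0^{-1/2}\hat\Gamma\,\Gamma_0^{-1/2}-I\|_F^2+\frac1d\|\hat\mu-\mu_0\|^2_{\Gamma_0^{-1}}\le C\,\frac{d^2+t}n$;

*(iii)* $\displaystyle\big|\sqrt{1-\hat\rho}-\sqrt{1-\rho_0}\big|\le e^{Cd}\Big\{(1-\rho_0)^{1/4}\sqrt{\frac{1+t}n}+\frac{1+t}n\Big\}$.

Since $h^2\le2$, part (i) holds for all $n\ge d+1$ and $t\ge0$ after doubling $C$. Any measurable MLE therefore satisfies
$$\sup_{f_0\in\mathcal M_d}E\,h^2(\hat f,f_0)\le C\min(1,d^2/n).$$
The theorem also covers the constrained estimator of Arbel et al. (2023) whenever their compact set contains the true parameter. By (iii), if $n\sqrt{1-\rho_0}\ge e^{Cd}(1+t)$ for a larger universal $C$, then with probability at least $1-e^{-t}$ every MLE lies in $\mathcal M_d$ itself.

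We do not claim that the dependence on $d$ is optimal for $\hat\mu$ in (ii), or in (iii). The computation of a global maximizer is not addressed here.

### 3·2. *Optimality*

PROPOSITION 6 (LOWER BOUNDS). *(i) For all $d,n\ge1$, $\rho\in[0,1)$ and every estimator $\tilde f$, some MED $f_0$ with asymmetry $\rho$ and mode $0$ satisfies $E\,h^2(\tilde f,f_0)\ge c\min(1,d^2/n)$.*

*(ii) For each $d$ there is $c(d)>0$ with the following property. For all $n$ and $f_0\in\mathcal M_d$, there is $f_1\in\mathcal M_d$ such that the laws of $n$-samples from $f_0$ and $f_1$ are within total variation $1/2$, while*
$$\big|\sqrt{1-\rho_1}-\sqrt{1-\rho_0}\big|\ge c(d)\big\{(1-\rho_0)^{1/4}n^{-1/2}+n^{-1}\big\}.$$

Thus the MLE is minimax in Hellinger distance up to a universal constant, and knowing $\rho$ and $\mu$ would not improve the rate. For fixed $d$, Theorem 1 (iii) has the right dependence on both $n$ and $\rho_0$.

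We finally return to the parameters of Definition 1. Write $\vartheta=(\mu,\Sigma,\alpha)$, where $\alpha=\rho\Sigma^{-1/2}\nu$ ranges over the open unit ball.

COROLLARY 1 (EFFICIENCY). *The parameter $\vartheta$ is identifiable and its Fisher information $\mathcal I(\vartheta)$ is non-singular everywhere. For fixed $d$ and $\vartheta_0$, any measurable MLE lies in $\mathcal M_d$ with probability tending to one, and $\sqrt n(\hat\vartheta-\vartheta_0)$ converges in distribution to $\mathcal N(0,\mathcal I(\vartheta_0)^{-1})$.*

This includes $\rho_0=0$. By contrast, the information of the skew-normal family in its direct parameterization is singular at the Gaussian law (Azzalini and Capitanio, 1999).

## A. APPENDIX: PROOFS

We use the following published results.

**(F1)** Suppose that $e^{-V}$ is a density and $V-b\|x\|^2/2$ is convex, $b>0$. Then $\operatorname{Var}\psi\le b^{-1}E\|\nabla\psi\|^2$, and $P(\psi\ge E\psi+s)\le e^{-bs^2/2}$ for $1$-Lipschitz $\psi$ (Ledoux, 2001, Ch. 5). By (2), this applies to $f_\theta$ and its products with $b^{-1}=16\|S^{-1}\|_{\rm op}^2$.

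**(F2)** A log-concave law on $\mathbb R$ with variance $s^2$ has density at most $1/s$ and fourth central moment at most $Cs^4$ (Lovász and Vempala, 2007, Sec. 5).

**(F3)** Over a class of sets of VC dimension $D$, $\sup|P_n-P|\le C\sqrt{(D+s)/n}$ with probability at least $1-e^{-s}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality).

**(F4)** If a symmetric $d\times d$ matrix $B$ has independent centred entries in $[-1,1]$ on and above the diagonal, then $E\|B\|_{\rm op}^2\le Cd$ (Vershynin, 2018, Corollary 4.4.8).

**(F5)** Let $\delta\le4$. Consider a countable class of functions with $E|F|^k\le k!\,\delta^2/2$ for all $k\ge2$. Suppose that, for each $\varepsilon\le\delta$, it is covered by at most $e^{H(\varepsilon)}$ intervals $[F_-,F_+]$ with $E(F_+-F_-)^k\le k!\,\varepsilon^2/2$ for all $k\ge2$. Then, with probability at least $1-e^{-s}$,
$$\sup_F n(P_nF-EF)\le C\Big\{\sqrt n\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon+H(\delta)+\delta\sqrt{ns}+s\Big\}$$
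(Massart, 2007, Theorem 6.8). Continuity in $\theta$ reduces our suprema to countable ones.

The lemmas of Appendix A·2 use only these facts and Proposition 1.

### A·1. *Proof of main results*

#### Proof of results from Section 2

*Proof of Proposition 1.* For fixed $g$, the map $\xi\mapsto w$ is an increasing bijection of $\mathbb R$, with inverse
$$\xi=w-\beta D,\qquad D=(w^2+\kappa\|g\|^2)^{1/2}.\tag{A1}$$
The measure $\phi_1(w)\phi_{d-1}(g)\,d\xi\,dg$ thus becomes $(1-\beta w/D)\phi_1(w)\phi_{d-1}(g)\,dw\,dg$. As $w/D$ is odd in $w$, the mass is one, and $g$ and $w^2$ have the stated laws. The symmetry $g\mapsto-g$ completes (i). By (1), $\sqrt{1+\beta^2}\,y$ follows the MED with parameters $(0,I,u_1,\rho)$, whose affine images are the MEDs with asymmetry $\rho$.

Since $w\ge\xi/\kappa$, we have $P(\xi>0)\le\int_0^\infty\phi_1(\xi/\kappa)d\xi=\kappa/2$. Let $N(\kappa)$ be the mean of $D+w^2/D$ for a standard Gaussian pair $(w,g)$, so that $N\le2\sqrt d$. Discarding odd terms gives
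$$E\xi=-\beta N(\kappa),\qquad E\xi^2=1+3\beta^2+\beta^2\kappa(d-1).$$
The $\kappa$-derivative of $D+w^2/D$ is $\kappa\|g\|^4/(2D^3)$, whose Lebesgue integral in $w$ is $\|g\|^2$. Hence $0\le N'\le d$, and $\sigma^2$ is $Cd^2$-Lipschitz in $\beta$.

Finally, (1) and (F1) give $\sigma\le2$. The density of $\xi$ is at most $(2\pi)^{-1/2}$, so $\sigma^2\ge2\pi/12>1/4$. □

*Proof of Proposition 2.* Write $f,f'$ for the densities, $m,m'$ for their means and $h=h(f,f')$. By the definition of $\Theta_M$, we may assume $h\le1/2$.

Let $\Delta=\int\psi(f-f')$. Centre $\psi$ at the midpoint of its two means and apply the Cauchy–Schwarz inequality. This gives $\Delta^2\le h^2(2\operatorname{Var}_f\psi+2\operatorname{Var}_{f'}\psi+\Delta^2)$, so
$$\Delta^2\le3h^2(\operatorname{Var}_f\psi+\operatorname{Var}_{f'}\psi).$$
Linear functions $\psi$ yield $\|m-m'\|\le Ch$. For $\psi(x)=\langle x-m',B(x-m')\rangle$ with $B$ symmetric and $\|B\|_F=1$, both variances are bounded by (F1). Hence $\|S^{-2}+(m-m')(m-m')^\top-S'^{-2}\|_F\le Ch$. A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map for the Frobenius norm, so $\|S-S'\|_F\le Ch$.

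The function $V_\theta$ is homogeneous of degree two about $\mu$. Under $f$, the variable $R=\sqrt{2V_\theta}$ therefore has law $\chi_d$ and is independent of $(X-\mu)/R$. Put $W=V_\theta-d/2$, and define $W'$ likewise. From $ER^3=(d+1)ER$ we get
$$m-\mu=2\int(x-m')Wf,\qquad m'-\mu'=2\int(x-m')W'f'.\tag{A2}$$
Now $W-W'=k-\log(f/f')$ for a constant $k$, and
$$fW-f'W'=(\sqrt f-\sqrt{f'})(\sqrt f\,W+\sqrt{f'}\,W')+\sqrt{ff'}\,(W-W').$$
Also $\sqrt{ff'}\,|\log(f/f')|\le|f-f'|$, and $W,W'$ have $L^4$ norms at most $C\sqrt d$ under $f,f'$ respectively. Thus, for any $\psi$ with bounded fourth moments under both densities,
$$\Big|\int\psi(fW-f'W')-k\int\psi\sqrt{ff'}\Big|\le C\sqrt d\,h.$$
Taking $\psi=1$ gives $|k|\le C\sqrt d\,h$. By (F2), we may then take $\psi=\langle b,x-m'\rangle$ with $\|b\|=1$. In view of (A2), this gives $\|\mu-\mu'\|\le C\sqrt d\,h$. □

*Proof of Proposition 3.* Let $K=e^{C_1d}$, with $C_1$ large in terms of $M$.

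*First case: $\zeta:=\delta/(\beta_0\sqrt{\kappa_0})\le1/K$.* We allow $\theta\in\Theta_{M^2}$, and prove (3) together with
$$\beta\sqrt\kappa\ge\beta_0\sqrt{\kappa_0}/2.\tag{A3}$$
The implied constants in this case do not depend on $C_1$, once it is large enough.

For $d\ge2$, put $r=1$ and $R=\|x_{-1}\|$. The event $1/10\le R\le4\sqrt d$ has standard Gaussian measure at least $3/4$. For $d=1$, put $r=0$ and $R=1$, and ignore $x_{-1}$. Consider the segments
$$x(s)=(\kappa_0Rs/\sigma_0,\ x_{-1}),\qquad -1\le s\le1 .$$
On them $|w_0|\le12\sqrt d$, so $f_0\,dx\succeq\kappa_0\phi_{d-1}(x_{-1})\,ds\,dx_{-1}$.

Apply Markov's inequality twice to $\int(\sqrt{f_\theta/f_0}-1)^2f_0\le\delta^2$. For all $x_{-1}$ in a set $\mathcal G$ of Gaussian measure at least $1/2$, there is a set $J\subset[-1,1]$ of length at least $3/2$ on which $|\sqrt{f_\theta/f_0}-1|\preceq\beta_0\zeta$. As $\zeta$ is small, $|\log(f_0/f_\theta)|\preceq\beta_0\zeta$ on $J$.

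Along a segment, the vector $y$ attached to $\theta$ is $y(s)=y(0)+Rsb$, where
$$b=(b_1,b_\perp)=\frac{\kappa_0}{\sigma_0}\Big(\frac\sigma\kappa\langle\omega,Su_1\rangle,\ (I-\omega\omega^\top)Su_1\Big).$$
By the second expression in (1),
$$\log\frac{f_0}{f_\theta}=\beta_0R^2(G-G_r-q),\qquad G=\frac{\beta y_1\|y\|}{\beta_0R^2},\qquad G_r(s)=s\sqrt{s^2+r^2}.$$
Here $q$ is a quadratic polynomial whose $s^2$ coefficient is $\{1+\beta_0^2-(1+\beta^2)\|b\|^2\}/(2\beta_0)$, and $G^2$ is a polynomial of degree at most four. By Lemma A1, the coefficients of $q$ and of $G^2-s^4-r^2s^2$ are $O^*(\zeta)$, and $|G-G_r|\preceq\zeta$ on $J$.

In particular $\beta b_1\ne0$, and the zero $s_*$ of $y_1(s)$ is a multiple root of $G^2$. If $r=1$, the equation $(G^2)'(s_*)=0$ gives $|4s_*^3+2s_*|\preceq\zeta(1+|s_*|^3)$. If $r=0$, then $G^2$ is proportional to $(s-s_*)^4$ and its cubic coefficient is $O^*(\zeta)$. Either way, $|s_*|\preceq\zeta$. The set $J$ meets $[1/4,1]$, and $G>0$ at such points. Hence $b_1>0$, that is, $a_1>0$. The leading coefficients now give
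$$(1+\beta^2)\|b\|^2=(1+\beta_0^2)\{1+O^*(\zeta)\},\qquad\beta b_1\|b\|=\beta_0\{1+O^*(\zeta)\}.\tag{A4}$$

Since $\langle a,x(s_*)-\mu\rangle=0$, we have $|\langle a,\mu\rangle-\langle a_{-1},x_{-1}\rangle|\preceq\kappa_0\zeta$ on $\mathcal G$. A Gaussian variable lying in $[-\eta,\eta]$ with probability at least $1/2$ has mean and standard deviation $O(\eta)$. Therefore
$$|\langle a,\mu\rangle|+\|a-u_1\|\preceq\kappa_0\zeta.\tag{A5}$$

By (A5) and Proposition 2, both $\omega$ and $Su_1$ are within $O^*(\zeta)$ of $u_1$. So $b_1$ and $\|b\|$ both equal $\kappa_0\sigma/(\sigma_0\kappa)$ times $1+O^*(\zeta)$. Then (A4) yields
$$\rho=\rho_0\{1+O^*(\zeta)\},\qquad\frac\kappa{\kappa_0}=\frac{\sigma\sqrt{1+\beta^2}}{\sigma_0\sqrt{1+\beta_0^2}}\{1+O^*(\zeta)\}.$$
We have $|\rho-\rho_0|\ge\kappa_0|\beta-\beta_0|/4$ and $|\kappa-\kappa_0|\ge\beta_0|\beta-\beta_0|$. With Proposition 1 (iii), it follows that
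$$\kappa_0|\beta-\beta_0|\preceq\beta_0\zeta,\qquad(\beta_0-Cd^2\kappa_0)|\beta-\beta_0|\preceq\kappa_0\zeta.$$
Use the first bound if $\kappa_0\ge c/d^2$ and the second otherwise, with $c$ small. In both situations, $|\beta-\beta_0|\preceq\beta_0\kappa_0\zeta=\delta\sqrt{\kappa_0}$. For large $C_1$ this gives $|\beta-\beta_0|\le\beta_0\kappa_0/8$, which implies (A3) and $\beta\le2\beta_0$. Combining with (A5) proves (3).

*Second case: $\beta_0\sqrt{\kappa_0}<K\delta$.* Change variables so that $\theta$ is standardized. Then $\theta_0$ is sent into $\Theta_{M^2}$, while $h,\beta,\beta_0$ are unchanged. If $\beta\sqrt\kappa\ge2K\delta$, then (A3) with the roles exchanged gives a contradiction. So $\beta\sqrt\kappa<2K\delta$. If $\beta,\beta_0\le1/2$, it follows that $\beta+\beta_0\preceq\delta\sqrt{\kappa_0}$, which proves (3).

Otherwise, let $\Pi=\{\langle a,x-\mu\rangle>0\}$ and $\Pi_0=\{x_1>0\}$, and let $\gamma=\mathcal N(0,cI)$ with $c$ small. Outside $\Pi$ we have $p\le\|g\|$, so the law $P_\theta$ satisfies $P_\theta\succeq\gamma$ there. If $\beta\le1/2$, this holds on all of $\mathbb R^d$. If $\beta>1/2$, then $\kappa\preceq\delta^2$, and Proposition 1 (ii) gives
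$$P_0(\Pi)\le2P_\theta(\Pi)+2\delta^2\preceq\delta^2.$$
The same statements hold with $(\theta,\Pi)$ and $(\theta_0,\Pi_0)$ exchanged.

If exactly one of $\beta,\beta_0$ exceeds $1/2$, we obtain $1\preceq\min\{\gamma(\Pi),\gamma(\Pi_0)\}\preceq\delta^2$. Then (3) holds because its left side is at most $C\sqrt d$.

If both exceed $1/2$, we obtain $\gamma(\Pi\triangle\Pi_0)\preceq\delta^2$. Let $\Pi'=\{\langle a,x\rangle>0\}$. Then $\gamma(\Pi\triangle\Pi')=|\gamma(\Pi)-1/2|\preceq\delta^2$, so $|\langle a,\mu\rangle|\preceq\delta^2$. The angle between $a$ and $u_1$ equals $\pi\gamma(\Pi'\triangle\Pi_0)\preceq\delta^2$. Finally, $|\beta-\beta_0|\le\kappa+\kappa_0\preceq\delta^2$, and (3) follows. □

*Proof of Proposition 4.* By Proposition 2, $\|S-I\|_F\le C\delta$ and $\|\mu\|\preceq\delta$. Comparing volumes, a ball of radius $R$ in $\mathbb R^D$ contains at most $\{C(1+R/\sqrt D)\}^D$ integer points. With $D=d(d+1)/2$, the logarithm of the number of possible matrices $S$ is at most $Cd^2\log(2+\delta\sqrt n/d)$.

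Fix $S$ and $0<\eta\le\min(\delta,1)$, and let $K=e^{Cd}$ be the constant in (3).

- If $\kappa_0\ge64K^2\delta^2$, the left side of (3) is at most $2K\delta\sqrt{\kappa_0}\le\kappa_0/4$, so $\kappa\ge\kappa_0/2$. Set $\underline\kappa=\kappa_0/2$ and $\lambda=\eta\sqrt{\kappa_0}/8$.
- Otherwise the left side of (3) is $O^*(\delta^2)$. Set $\underline\kappa=0$ and $\lambda=\eta^2/8$.

Partition the range of $\mu$ into sets of diameter at most $\eta$, and that of $(v,\langle v,\mu\rangle)\in\mathbb R^{d+1}$ into sets of diameter at most $\lambda$. At most $(e^{Cd}\delta/\eta)^{3d+2}$ cells are needed. In both cases $\lambda^2/(\lambda+\underline\kappa)\le\eta^2$, so Lemma A2 places each cell in a bracket of size $e^{Cd}\eta$. Take $\eta=e^{-Cd}\varepsilon$. □

#### Proof of results from Section 3

*Proof of Proposition 5.* Extend $\sigma$ to $\beta=1$ by continuity. The half-Gaussian densities are exactly the functions
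$$(2\pi)^{-d/2}\sigma(1)\det(S)\exp(-\xi^2/8-\|g\|^2/2)\,\mathbb 1\{\xi\le0\}.\tag{A6}$$
Consider the parameters $(S,\mu+\sqrt\kappa\,a,\beta a)$ as $\beta\uparrow1$. If $\langle a,x-\mu\rangle\le0$, then $y_1\to-\infty$ and $p\le\|g\|^2/(2|y_1|)\to0$. Otherwise $p\to\infty$. By (1), these MED densities converge to (A6) at every point. By (2) and dominated convergence, they converge in Hellinger distance, and their covariances converge too. In particular, the two suprema agree.

Let $\bar X$ be the sample mean and $\Gamma_n=P_n(x-\bar X)(x-\bar X)^\top$, which is almost surely invertible. By (2),
$$n^{-1}\ell_n(f_\theta)\le\log\det S-\{\operatorname{tr}(S\Gamma_nS)+\|S(\bar X-\mu)\|^2\}/32.$$
So $S$, $S^{-1}$ and $\mu$ are bounded along a maximizing sequence, and we may assume that $(S,\mu,\beta,a)$ converges. If the limit of $\beta$ is below one, continuity concludes. Otherwise, (1) shows that the upper limit of the densities is everywhere at most (A6), which is then a maximizer. □

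*Proof of Theorem 1.* The statement is affine invariant, so take $\theta_0$ standardized. Let $M$ be the universal constant of Lemma A4, and define $\mathcal F(\delta)$ using $\Theta_{2M}$.

*Step 1: the lattice model.* Following Birgé and Massart (1993), put $A_f=\{(f+f_0)/(2f_0)\}^{1/2}$ and $F_f=\log A_f$. The arithmetic–geometric mean inequality and the bound $|A_f-1|\ge|\sqrt{f/f_0}-1|/4$ give
$$\log(f/f_0)\le4F_f,\qquad EF_f\le E(A_f-1)=-\tfrac12E(A_f-1)^2\le-h^2(f,f_0)/32.\tag{A7}$$
For non-negative $f,f'$, let $\Delta=|F_f-F_{f'}|$. As $A_f,A_{f'}\ge1/\sqrt2$,
$$2(e^\Delta-1-\Delta)\le(e^\Delta-1)^2\le2(A_f-A_{f'})^2\le(\sqrt f-\sqrt{f'})^2/f_0 .$$
Hence $E\Delta^k\le k!\,h^2(f,f')/2$ for $k\ge2$, and (F5) applies with the entropy of Proposition 4.

Write $N=\delta\sqrt n/d$. For $N\ge1$, the two entropy terms in (F5) are at most $Cn\delta^2N^{-1}\sqrt{\log(2+N)}$. Take $s=cn\delta^2$ with $c$ small. If $N$ exceeds a universal constant, then with probability at least $1-e^{-cn\delta^2}$,
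$$\sup_{f\in\mathcal F(\delta)}(P_nF_f-EF_f)\le\delta^2/256.$$
Apply this to all $\delta=2^j\delta_0\le4$, $j\ge0$, where $\delta_0^2=C_0(d^2+t)/n\le1$ and $C_0$ is large. By (A7), with probability at least $1-e^{-t}/2$, every $f\in\mathcal F(2)$ satisfies
$$\ell_n(f)-\ell_n(f_0)+nh^2(f,f_0)/16\le n\delta_0^2/64.\tag{A8}$$
Intersect this event with that of Lemma A4. When $n\ge C(d^2+t)$, the intersection has probability at least $1-e^{-t}$. Fix a sample in it.

*Step 2: rounding.* If $\ell_n(f_\theta)-\ell_n(f_0)<-n$, then (4) is trivial. Otherwise $\theta\in\Theta_M$ and $P_nV_\theta\le Md$.

Round each entry of $\sqrt n(S-I)$ on and above the diagonal to a neighbouring integer, independently and without bias. This defines a random $\theta'=(S+B,\mu,v)$ with $B$ symmetric and $\|B\|_F\le d/\sqrt n\le1/(2M)$. Thus $f_{\theta'}\in\mathcal F(2)$.

Let $E'$ denote expectation over the rounding. We have $E'B=0$, and $E'\|B\|_{\rm op}^2\le Cd/n$ by (F4). Lemma A3 gives, for every $x$,
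$$E'\log\{f_\theta(x)/f_{\theta'}(x)\}\le C(d/n)\{d+V_\theta(x)\}.$$
Summing over the sample gives $E'\{\ell_n(f_\theta)-\ell_n(f_{\theta'})\}\le Cd^2$. Integrating against $f_\theta$, and bounding $h^2$ by the Kullback–Leibler divergence, gives $E'h^2(f_\theta,f_{\theta'})\le Cd^2/n$. Some realization therefore satisfies
$$\ell_n(f_\theta)-\ell_n(f_{\theta'})+nh^2(f_\theta,f_{\theta'})/16\le Cd^2.$$
Add (A8) for $f_{\theta'}$ and use $h^2(f_\theta,f_0)\le2h^2(f_\theta,f_{\theta'})+2h^2(f_{\theta'},f_0)$. This proves (4) on $\mathcal M_d$. The approximation of (A6) extends it to $\overline{\mathcal M}_d$.

*Step 3: parameters.* If $\ell_n(f_\theta)\ge\ell_n(f_0)-1$, then $\theta\in\Theta_M$ and (4) gives (i). Proposition 2 then gives (ii). Proposition 3 gives (iii), because $|\beta-\beta_0|\le\|v-v_0\|$ and $\kappa_0\le C\sqrt{1-\rho_0}$. If $\hat f$ is half-Gaussian, apply these bounds to its approximants and pass to the limit. □

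*Proof of Proposition 6.* (i) Let $D=d(d+1)/2$. By (F4), at least half of the $2^D$ symmetric sign matrices have operator norm at most $C\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most $e^{-D/8}2^D$ sign matrices. A greedy choice, started from a pair $\pm B$, gives $N\ge\max(2,e^{D/8}/2)$ matrices $B_j$ with $\|B_j\|_{\rm op}\le C\sqrt d$. Together with $B_0=0$, they are at mutual Frobenius distance at least $d/2$.

Let $\theta_j=(I+\varepsilon B_j,0,\beta u_1)\in\Theta_2$, where $\varepsilon=c\min(n^{-1/2},d^{-1})$. By Proposition 2, the mutual Hellinger distances are at least a constant times $\varepsilon d$. By Lemma A3, the Kullback–Leibler divergence of an $n$-sample from $\theta_j$ with respect to one from $\theta_0$ is at most $Cn\varepsilon^2d^2\le(\log N)/100$, for small $c$. By Fano's method (Tsybakov, 2009, Theorem 2.5), under one of these parameters any estimator errs by at least half the minimal separation, with probability bounded below by a universal constant.

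(ii) Standardize $f_0$ and let $\lambda=c'(\sqrt{\kappa_0/n}+1/n)$ with $c'\le1/16$. Take $\theta_1=(I,0,\beta_1u_1)$, where $\beta_1=\beta_0-\lambda$ if $\beta_0\ge1/2$ and $\beta_1=\beta_0+\lambda$ otherwise. Lemma A2, with $\eta=0$ and $\underline\kappa=\kappa_0/2$, gives $h^2(f_0,f_1)\preceq c'/n$. The total variation between the samples is at most $\sqrt n\,h(f_0,f_1)$, which is at most $1/2$ for $c'$ small in terms of $d$. □

*Proof of Corollary 1.* The mode determines $\mu$. The even and odd parts of the log-density about $\mu$ determine $\Sigma$ and $\alpha$.

In this proof let $y=\Sigma^{-1/2}(x-\mu)$. A tangent vector $(\dot\mu,\dot\Sigma,\dot\alpha)$ induces $\dot y=Ay+b$, where $A+A^\top=-\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ and $b=-\Sigma^{-1/2}\dot\mu$. Its score is a constant minus
$$\langle y,\dot y\rangle+\tfrac12\|y\|\{\langle\dot\alpha,y\rangle+\langle\alpha,\dot y\rangle\}+\tfrac12\langle\alpha,y\rangle\langle y,\dot y\rangle/\|y\|.$$
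Suppose that the score vanishes, and separate its terms by parity and degree of homogeneity. The even part of degree two gives $\dot\Sigma=0$, hence $A=0$. The odd part of degree one gives $b=0$. Then $\dot\alpha=0$, so $\mathcal I(\vartheta)$ is non-singular.

Theorem 1 (iii) places the MLE in $\mathcal M_d$ with probability tending to one. In standardized coordinates, Step 3 above and Propositions 2 and 3 give $\hat\theta\to\theta_0$ in probability. By (1),
$$\Sigma^{-1}=(1+\beta^2)S\{I+(\sigma^2/\kappa^2-1)\omega\omega^\top\}S,\qquad\rho\Sigma^{-1}\nu=\frac{2\sigma v}{\kappa\sqrt{1+\beta^2}\,\|S^{-1}a\|}.$$
These expressions are continuous in $\theta$, including at $v=0$. So $\hat\vartheta$ is consistent.

The log-density is continuously differentiable in $\vartheta$, with gradient locally bounded by a multiple of $1+\|x\|^2$. By (2) the information is continuous, so the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Theorem 5.39 of that book gives the stated limit for a consistent MLE under differentiability in quadratic mean, a square-integrable local Lipschitz bound and non-singular information. All three conditions have been checked. □

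### A·2. *Auxiliary results*

LEMMA A1. *Let $r\in\{0,1\}$ and $G_r(s)=s\sqrt{s^2+r^2}$. Let $G$ be a real function whose square is a polynomial of degree at most four, and let $q$ be a polynomial of degree at most two. Suppose that $|G-G_r-q|\le\eta\le c$ on a set $J\subset[-1,1]$ of length at least $3/2$. Then all coefficients of $q$ and of $G^2-G_r^2$ are at most $C\eta$ in absolute value.*

*Proof.* Use the Euclidean norm on coefficients. For all such $J$, and all polynomials $q,Q$ of degrees at most two and four,
$$\|q\|+\|Q\|\le C\sup_J|2qG_r+Q|.$$
Otherwise, compactness gives a non-zero pair for which $\{|2qG_r+Q|\le\varepsilon\}$ has length at least $3/2$ in $[-1,1]$ for every $\varepsilon>0$. By analyticity on each side of $0$, the function $2qG_r+Q$ then vanishes on $[-1,1]$. This is impossible, since $G_r$ is not a rational function on that interval.

Take $Q=G_r^2+q^2-G^2$. Then $2qG_r+Q=(G_r+q)^2-G^2$, whose absolute value on $J$ is at most $C\eta(1+\|q\|)$. For small $\eta$ we get $\|q\|+\|Q\|\le C\eta$, and the result follows. □

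LEMMA A2. *Let $\eta\ge0$ and $0<\lambda\le1/8$. Let $\mathcal C\subset\Theta_M$ be a set on which $S$ is constant and $\kappa\ge\underline\kappa\ge0$. Suppose that, over $\mathcal C$, the range of $\mu$ has diameter at most $\eta$ and that of $(v,\langle v,\mu\rangle)$ has diameter at most $\lambda$. Then*
$$\int\Big(\sup_{\mathcal C}\sqrt{f_\theta}-\inf_{\mathcal C}\sqrt{f_\theta}\Big)^2\preceq\eta^2+\frac{\lambda^2}{\lambda+\underline\kappa}.$$

*Proof.* Write $A\preceq_xB$ for $A\preceq(1+\|x\|)^CB$. By (2),
$$\sqrt{f_\theta(x)}\preceq\exp(-c\|x\|^2-\beta p^2/4)\qquad(\theta\in\Theta_M).\tag{A9}$$
Fix $\theta_*\in\mathcal C$ and join it to another member by a straight segment in $(\mu,v)$, run in unit time. Dots denote time derivatives. Along the segment, $\kappa\ge\underline\kappa$ by concavity, $\|\dot\mu\|\le\eta$, and $|\dot\beta|+\beta\|\dot\omega\|\le C\lambda$ almost everywhere. Write
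$$2V_\theta=\|z\|^2+\{\sigma^2(1+\beta)^{-2}-1\}\langle\omega,z\rangle^2+(\beta^2-\beta)\|g\|^2+\beta p^2.$$
The two middle coefficients are $Cd^2$-Lipschitz in $\beta$ and vanish at $\beta=0$. Moreover, $p\dot p=(p^2\dot y_1+p\langle g,\dot g\rangle)/\|y\|$ and $p\le2\|y\|$. Hence
$$|\dot f_\theta/f_\theta|\preceq_x\eta+\lambda+\lambda p^2+\beta p^2|\dot y_1|/\|y\|.\tag{A10}$$
If $\beta_*\le5/8$, then $\kappa\ge7/16$ on the segment. The right side of (A10) is then $\preceq_x\eta+\lambda$, and (A9) concludes.

Otherwise $\beta\ge1/2$ on the segment. Put $L=\langle v,x-\mu\rangle$, so that $y_1=kL/\kappa$ with $c\le k\le C$ and $|\dot k|\preceq\lambda$. The function $\langle v,\mu\rangle$ is quadratic in time, with total increment at most $\lambda$ and leading coefficient $O^*(\lambda)$. Thus $|\dot L|\le K\lambda(1+\|x\|)$ for some $K=e^{Cd}$, and $|\dot y_1|\preceq_x(\lambda/\kappa)(1+|y_1|)$. So (A10) is $\preceq_x\eta+\lambda+(\lambda/\kappa)(p+p^2)$.

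Now $p\ge y_1$ if $y_1\ge0$, and $p\le\|g\|^2/(2|y_1|)$ if $y_1<0$. Hence $(p+p^2)e^{-p^2/8}\preceq_x(1+|y_1|)^{-1}$. Since also $\kappa+|L|\preceq_x1$, the time derivative of $\sqrt{f_\theta}$ is
$$O^*\big(e^{-c\|x\|^2}\{\eta+\lambda/(\kappa+|L|)\}\big).$$
Where $\underline\kappa+|L_*|\ge2K\lambda(1+\|x\|)$, we have $\kappa+|L|\ge(\underline\kappa+|L_*|)/2$ along the segment. Integrating in time gives
$$|\sqrt{f_\theta}-\sqrt{f_{\theta_*}}|\preceq e^{-c\|x\|^2}\Big\{\eta+\frac\lambda{\lambda+\underline\kappa+|L_*(x)|}\Big\}.$$
At the other points, the fraction is at least $1/\{3K(1+\|x\|)\}$, and the same bound follows from (A9). Square it and integrate, first in the direction $a_*$, using $\int_{\mathbb R}(\lambda+\underline\kappa+|s|)^{-2}ds=2/(\lambda+\underline\kappa)$. □

LEMMA A3. *Let $\theta\in\Theta_M$. There are linear forms $L_x$ with $\int L_xf_\theta(x)dx=0$ such that, for all $x$ and all symmetric $B$ with $\|B\|_{\rm op}\le1/(2M)$,*
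$$|\log f_{(S+B,\mu,v)}(x)-\log f_\theta(x)-L_x(B)|\le C\|B\|_{\rm op}^2\{d+V_\theta(x)\}.$$

*Proof.* Let $\epsilon=\|B\|_{\rm op}$ and follow the path $S+\tau B$, $0\le\tau\le1$. For $j=1,2$, the $j$th derivative of the log-determinant is at most $Cd\epsilon^j$ in absolute value. It remains to treat $V$ at $x\ne\mu$.

The scalar $1/\|S^{-1}a\|$ and the matrix $(I-\omega\omega^\top)S$ are formed by products, inverses and normalization of a vector of length of order one. Their $j$th derivatives thus have operator norm at most $C\epsilon^j$. Hence
$$|y_1^{(j)}|\le C\epsilon^j|y_1|,\qquad\|g^{(j)}\|\le C\epsilon^j\|x-\mu\|.$$
The convex function $\Psi(y)=p^2/2$ satisfies
$$\partial_1\Psi=\frac{p^2}{\|y\|},\qquad\nabla_g\Psi=\frac{pg}{\|y\|},\qquad\partial_1^2\Psi=\frac{p^2}{\|y\|^2}\Big(2-\frac{y_1}{\|y\|}\Big),\qquad\nabla_g^2\Psi=\frac{gg^\top}{\|y\|^2}+\frac p{\|y\|}\Big(I-\frac{gg^\top}{\|y\|^2}\Big).$$
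So $y_1^2\partial_1^2\Psi\le3p^2$ and $\|\nabla_g^2\Psi\|_{\rm op}\le2$. By convexity, the Hessian is bounded by twice its block-diagonal part. The $j$th derivative of $\Psi$ along the path is therefore at most $C\epsilon^j(p^2+\|x-\mu\|^2)$ in absolute value.

By (1) and (2), $|V^{(j)}|\le C\epsilon^jV$. The case $j=1$ shows that $V\le CV_\theta$ along the path, and Taylor's formula gives the bound. The form $L_x$ is integrable. Its mean vanishes because the Kullback–Leibler divergence is non-negative for all small perturbations $\pm B$. □

LEMMA A4. *There is a universal $M$ with the following property. If $\theta_0$ is standardized and $n\ge Cd^2$, then with probability at least $1-Ce^{-cn}$, every $\theta$ with $\ell_n(f_\theta)\ge\ell_n(f_0)-n$ satisfies $\theta\in\Theta_M$ and $P_nV_\theta\le Md$.*

*Proof.* Let $\mathcal A$ be the class of sets $\{x:|L(x)+\|Bx+b\||\le\tau\}$ with $L$ affine. Each is a fixed Boolean combination of four inequalities of degree at most two, so $\mathcal A$ has VC dimension at most $Cd^2$. Recall that $\Gamma_n$ is the sample covariance. With the stated probability,
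$$\|\bar X-EX\|\le1,\qquad\|\Gamma_n^{1/2}-I\|_F\le\tfrac12,\qquad P_nw_0^2\le2,\qquad\sup_{\mathcal A}|P_n-P_0|\le\tfrac14 .$$
Indeed, the first two quantities have means at most $Cd/\sqrt n$, by (F2). They are $n^{-1/2}$-Lipschitz functions of the sample, since the vector of singular values of a matrix is $1$-Lipschitz for the Frobenius norm. So (F1) applies. The third bound is a $\chi^2$ tail bound, and the fourth is (F3).

Work on this event and take $\theta$ as in the statement. Let $T=S\Gamma_nS$, which lies between $S^2/4$ and $9S^2/4$. Let $T_\perp$ be its compression to $\omega^\perp$, with eigenvalues $\lambda_1,\dots,\lambda_{d-1}$. Let $s^2=\det T/\det T_\perp\le\langle\omega,T\omega\rangle$ be the Schur complement. We have
$$P_n\|g\|^2=\operatorname{tr}T_\perp+\|g(\bar X)\|^2,\qquad P_n\|g_0\|^2\le\operatorname{tr}\Gamma_n+1,\qquad\operatorname{tr}\Gamma_n-\log\det\Gamma_n\le d+C.$$
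By the first expression in (1), the assumption on the likelihood implies
$$Q:=\sum_j(\lambda_j-1-\log\lambda_j)+\|g(\bar X)\|^2+P_nw^2\le C+\log s^2.\tag{A11}$$

We bound $s^2$ by a small-ball argument, in the spirit of Koltchinskii and Mendelson (2015). Let $m_1=\|S\omega\|$ and $m_2=\max\{1,\|(I-\omega\omega^\top)S\|_{\rm op}\}$. Under $f_0$, the variable $\xi$ has density at most $2/m_1$ by (F2), and $\operatorname{Var}\|g\|\le16m_2^2$ by (F1). If $m_1\ge1200m_2$, Chebyshev's inequality gives
$$P_0\big(|\xi+\beta\sqrt\kappa\|g\||\le m_1/100\big)\le\tfrac19+4(m_1/100+12m_2)/m_1<\tfrac14.$$
This set belongs to $\mathcal A$, so at least half of the sample lies outside it. By (A1), $|\xi+\beta\sqrt\kappa\|g\||\le2|w|$, and hence $P_nw^2\ge cm_1^2$. In all cases, therefore, $m_1^2\le C(m_2^2+P_nw^2)$.

Since $m_2^2\le1+4\|T_\perp\|_{\rm op}$ and $\lambda\le2(\lambda-1-\log\lambda)+2$, we obtain
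$$s^2\le\langle\omega,T\omega\rangle\le C(1+Q).$$
Then (A11) gives $Q\le C+\log(1+Q)$, so $Q\le C$. As $Q\ge0$, it also gives $s^2\ge c$.

It follows that the $\lambda_j$ lie in $[c,C]$, that $\sum_j(\lambda_j-1)^2\le C$, and that $\|T\|_{\rm op}\le\langle\omega,T\omega\rangle+\|T_\perp\|_{\rm op}\le C$. Hence $\|T-I\|_F\le C$, and block inversion gives $\|T^{-1}\|_{\rm op}\le C$. The comparison of $T$ with $S^2$ and the identity $T-S^2=S(\Gamma_n-I)S$ give the required bounds on $S$.

Finally, $2P_nV_\theta\le\operatorname{tr}T_\perp+Q\le Cd$. By (2), $\|S(\bar X-\mu)\|^2\le32P_nV_\theta\le Cd$. Since $\|\bar X\|\le C\sqrt d$ by Proposition 1, we conclude that $\|\mu\|\le C\sqrt d$. □
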